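# Complete Monotonicity and the Global Optimality of Linear Control with Transmission Power Scheduling under DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sensor adapts its transmission power to the plant state, a lost packet carries information. The standard co-design discards this information and applies the linear-quadratic gain to a linear predictor. This paper identifies the channels on which that design is globally optimal for linear Gaussian plants of every order. The interference of a denial-of-service (DoS) attacker is modeled as a Markov attack level, known at both ends, times an i.i.d. fading factor that only the scheduler measures.

Let $r(y)$ be the loss probability of a single packet of value $y$ sent at its best power. If $r$ is completely monotone, the linear controller and a dynamic programming scheduler are optimal among all causal policies. This holds over finite horizons and, under stability and moment conditions, over the discounted infinite horizon. Conversely, under a mild low-power condition, every other channel admits a plant and a Markov attack for which a nonlinear controller is strictly better.

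On interference-limited links, the criterion holds for every modulation if the attack is Rayleigh faded. For quadrature amplitude modulation (QAM) with a Nakagami-$m$ faded attack, it holds exactly when $m\le2$. For QAM without a cap on the signal-to-interference ratio, under any fading or none, an extra link gain of less than 1 dB lets the linear design match every nonlinear one.

## I. Introduction

In a wireless control loop, the sensor pays for reliability with energy, and a DoS attacker raises the price by injecting interference [2]. It is therefore natural to transmit strongly only when the controller's prediction is poor, and to design the power scheduler together with the control law.

Wang, Gao and Hirche [1] formulate this co-design for vector plants with quadratic cost. They use a certainty equivalence controller and compute the scheduler by dynamic programming. Their reduction takes the prediction error to have zero conditional mean after a loss. This is true for symmetric schedulers. An asymmetric scheduler, however, can use a loss to tell the controller in which direction the state has moved. Certainty equivalence survives such signaling [4], but the linear predictor need not. The dynamic program solves the co-design problem only if the signaling is worthless.

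The difficulty is avoided in [3] by restricting the information structure. For scalar plants, the optimality of symmetric scheduling was proved by majorization in [5] and extended to power control and unreliable channels in [7], [8]. The recent works [9], [10] are also scalar. Majorization further covers scaled orthogonal dynamics with isotropic noise [6], but it relies on a rotational symmetry that general plants lack. Global optimality in arbitrary dimension is asserted in [11] for a reliable link with priced packets, and in [12] for a fading channel. We do not use these assertions. Theorem 2 below shows that, once the channel state is a Markov chain known at both ends, such a statement needs a condition on the channel.

In this work we find that condition. It involves only the single-packet response $r$ of the channel. The contributions are as follows.

1. If $r$ is completely monotone, the linear controller is globally optimal for every plant and every Markov attack level. The optimal power is even in the prediction error and nondecreasing along rays (Theorem 1). The same holds over the discounted infinite horizon under stability and moment conditions (Theorem 3).
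2. If $r$ is not completely monotone and $1-r(y)=O(y^\beta)$ near zero for some $\beta>1/2$, the linear controller is strictly suboptimal for some plant and some finite-state Markov attack (Theorem 2).
3. We evaluate the criterion for standard channels (Theorem 4). It holds for every modulation if the interference is Rayleigh faded and only the scheduler sees the fading. It fails for the unfaded QAM curve of [1]. For uncapped QAM, however, signaling through losses is worth at most a factor $2\pi/5$ in transmission energy (Theorem 5).

For sufficiency, we treat the controller's use of losses as one more coordinate of the value function, and we exhibit a cone of functions that the Bellman recursion preserves. The cone is built on the mixture notion of multivariate unimodality [14], [15]. Its link with complete monotonicity is modeled on Schoenberg's theory of metric transforms [16]. For necessity, we construct control problems that detect the sign of any prescribed derivative of $r$.

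Section II gives the model. Sections III and IV treat the finite- and infinite-horizon cases. Section V applies the results to specific channels, and Section VI concludes.

**Notations.** We write $x_{0:k}=(x_0,\dots,x_k)$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The spectral radius is $\rho(\cdot)$, the standard normal tail is $Q_f$, and $\psi^{\circ N}$ is the $N$-fold composition of $\psi$. We use the convention $0\cdot\infty=0$.

## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $(A,B)$ is stabilizable. The noises $w_k\sim\mathcal N(0,W)$ are i.i.d., and $x_0\sim\mathcal N(\bar x_0,X_0)$. Both covariances may be singular.

### B. Network model

At time $k$ the scheduler sends $x_k$ with power $p_k\ge0$ against interference of energy $a_k$. Let $\delta_k=1$ if the packet is delivered and $\delta_k=0$ otherwise. Using fresh randomness in each slot, the channel drops the packet with probability
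$$q(p_k/a_k),\qquad a_k=\theta_k\xi_k.\tag{2}$$
The dropout curve $q:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous.

**Assumption 1.**

1. The *attack level* $\theta_k>0$ is a time-homogeneous Markov chain.
2. The *fading factors* $\xi_k>0$ are i.i.d. copies of a random variable $\xi$.
3. The state $x_0$ and the sequences $(w_k)$, $(\theta_k)$, $(\xi_k)$ are mutually independent.

Assumption 1 is in force throughout. We call $q$ together with the law of $\xi$ the *channel*. Two examples of dropout curves are the threshold curve $q(s)=\mathbf 1\{s<1\}$ and the QAM curve
$$q(s)=2Q_f\big(\sqrt{\alpha\min\{s,\bar s\}}\big),\qquad \alpha>0,\quad \bar s\in(0,\infty].\tag{3}$$
The known-attack model of [1] uses (3) with $\xi=1$, and its $\theta_k$ is the i.i.d. attack energy plus the noise power. The cap $\bar s$ reproduces the interval of dropout probabilities over which [1] optimizes.

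Packets and acknowledgments take one step. The controller receives $z_k=x_{k-1}$ if $\delta_{k-1}=1$ and $z_k=\emptyset$ otherwise, with $z_0=\emptyset$. The information sets of the controller and the scheduler are
$$\mathcal I_k^c=\{z_{0:k},\delta_{0:k-1},\theta_{0:k}\},\qquad \mathcal I_k^p=\{x_{0:k},\delta_{0:k-1},\theta_{0:k},\xi_{0:k}\}.$$
An admissible pair $(f,\pi)$ consists of arbitrary Borel maps $u_k=f_k(\mathcal I_k^c)$ and $p_k=\pi_k(\mathcal I_k^p)$. Randomization cannot lower the optimal cost, since one may condition on the random seeds.

Let $Q,Q_T\succeq0$, $R\succ0$ and $\lambda>0$, with $(A,Q^{1/2})$ detectable.

**Problem 1** (Finite horizon). For $\gamma\in(0,1]$, minimize $\Psi(f,\pi)=J_c+\lambda J_p$, where
$$J_c=\mathbf E\Big[\sum_{k=0}^{T-1}\gamma^k\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\gamma^T\|x_T\|_{Q_T}^2\Big],\qquad J_p=\mathbf E\sum_{k=0}^{T-1}\gamma^kp_k.\tag{4}$$

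**Problem 2** (Infinite horizon). For $\gamma\in(0,1)$, minimize $\hat\Psi(f,\pi)=\hat J_c+\lambda\hat J_p$, defined by (4) with $T=\infty$ and no terminal term.

### C. Channel response

For $y\ge0$, the function $s\mapsto s+yq(s)$ is lower semicontinuous and coercive. Let $s^*(y)$ be its smallest minimizer.

The map $s^*$ is nondecreasing. Indeed, if $s<s^*(y)$, then $s^*(y)-s<y\,[q(s)-q(s^*(y))]$. The inequality persists when the factor $y$ is increased, so $s$ is not a minimizer for any larger value.

Put $r_0(y)=q(s^*(y))$ and
$$r(y)=\mathbf E\,r_0(y/\xi),\qquad \psi(y)=\mathbf E\min_{s\ge0}\{\xi s+yq(s)\}.\tag{5}$$
We call $r$ the *response* of the channel. Since $r_0(y)$ is a supergradient of the concave function $\min_s\{s+yq(s)\}$, both $r_0$ and $r$ are nonincreasing, and $\psi(y)=\int_0^yr$. Thus $\psi$ is concave, nondecreasing and 1-Lipschitz.

A smooth function $F$ on $(0,\infty)$ is *completely monotone* if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. A *Bernstein function* is a nonnegative function whose derivative is completely monotone. We use three standard facts [17, Chs. 1 and 3].

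- The completely monotone functions are the Laplace transforms of positive measures on $[0,\infty)$.
- A finite pointwise limit of Bernstein functions is a Bernstein function.
- A Bernstein function $\phi$ with $\phi(0+)=0$ has, for some $b\ge0$ and some $\sigma$-finite measure $\nu$, the form

$$\phi(y)=by+\int_{(0,\infty)}(1-e^{-sy})\,\nu(ds).\tag{6}$$

**Definition 1.** The channel is *completely monotone* if $r$ is completely monotone, or equivalently if $\psi$ is a Bernstein function.

To treat exact and approximate optimality together, we work with a Bernstein function $\phi$ and a number $\kappa\ge1$ such that
$$\phi(y)\le\psi(y)\le\kappa\,\phi(y/\kappa),\qquad y\ge0.\tag{7}$$
This forces $\phi(0)=0$ and $0\le\phi'\le1$. A completely monotone channel satisfies (7) with $\phi=\psi$ and $\kappa=1$. We write $\phi_\theta(y)=\lambda\theta\,\phi\big(y/(\lambda\theta)\big)$.

## III. Finite-horizon case

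### A. Optimal control

Starting from $P_T=Q_T$, let
$$\Lambda_k=R+\gamma B^\top P_{k+1}B,\quad L_k=\gamma\Lambda_k^{-1}B^\top P_{k+1}A,\quad P_k=Q+\gamma A^\top P_{k+1}A-L_k^\top\Lambda_kL_k.$$
For any admissible pair, define the linear predictor
$$\hat x_0=\bar x_0,\qquad \hat x_{k+1}=A\big(\delta_kx_k+(1-\delta_k)\hat x_k\big)+Bu_k.\tag{8}$$
It is a function of $\mathcal I_k^c$, but in general it is not the conditional mean. The error $e_k=x_k-\hat x_k$ is known to the scheduler and always obeys
$$e_{k+1}=(1-\delta_k)Ae_k+w_k.\tag{9}$$
Every control law can be written as $u_k=-L_k\hat x_k-v_k(\mathcal I_k^c)$ with Borel *corrections* $v_k$. The *linear controller* $f^{\rm lin}$ is the law with $v_k\equiv0$.

**Lemma 1.** If $J_c<\infty$ or $f=f^{\rm lin}$, then
$$J_c=J_0+\mathbf E\sum_{k=0}^{T-1}\gamma^k\|L_ke_k-v_k\|_{\Lambda_k}^2,\tag{10}$$
where $J_0=\mathbf E\|x_0\|^2_{P_0}+\sum_{k<T}\gamma^{k+1}\operatorname{tr}(P_{k+1}W)$.

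**Proof.** In both cases the inputs and states are square integrable. Since $w_k$ is independent of $(x_k,u_k)$,
$$\mathbf E\big[\|x_k\|_Q^2+\|u_k\|_R^2+\gamma\|x_{k+1}\|_{P_{k+1}}^2\big]=\mathbf E\big[\|x_k\|_{P_k}^2+\|u_k+L_kx_k\|_{\Lambda_k}^2\big]+\gamma\operatorname{tr}(P_{k+1}W).$$
Multiply by $\gamma^k$, sum over $k$, and use $u_k+L_kx_k=L_ke_k-v_k$. ∎

It remains to decide whether corrections can help when the scheduler is adapted to them. The next class of functions is the main tool.

Let $\mathcal H$ be the set of even log-concave functions $h:\mathbb R^d\to[0,1]$ with $h(0)=1$. Let $F(x;i)\in[0,\infty]$ depend on $x\in\mathbb R^d$ and on a parameter $i$. We write $F\in\mathcal C$ if
$$F(x;i)=\int_\Omega\big(1-h(x;i,\omega)\big)\,\mu(d\omega)\tag{11}$$
for a $\sigma$-finite measure $\mu$ and a jointly measurable $h$ with $h(\cdot\,;i,\omega)\in\mathcal H$. Every such $F$ is even in $x$, vanishes at $x=0$, and is nondecreasing along rays from the origin.

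**Lemma 2.**

1. $\|M(i)x\|^2\in\mathcal C$ for every measurable matrix function $M$.
2. $\mathcal C$ is closed under sums, linear substitutions in $x$, and measurable substitutions in $i$. It is also closed under multiplication by a finite measurable $c(i)\ge0$, and under integration of a component of $i$ against a $\sigma$-finite measure.
3. If $F\in\mathcal C$, $w$ is centered Gaussian and $\mathbf EF(w;i)<\infty$ for all $i$, then $\mathbf EF(x+w;i)-\mathbf EF(w;i)\in\mathcal C$.
4. If $F\in\mathcal C$ and $\phi$ has the form (6), then $\phi(F)\in\mathcal C$.

**Proof.** 1) Take $h=\mathbf 1\{\|M(i)x\|^2\le\omega\}$ and Lebesgue measure on $(0,\infty)$.

2) For sums, take the disjoint union of the two spaces. Substitutions act directly on $h$. To multiply by $c(i)$, append to $\omega$ a Lebesgue variable $u>0$ and replace $h$ by $1$ where $u\ge c(i)$. To integrate a component of $i$, append it to $\omega$.

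3) Let $\bar h(x)=\mathbf Eh(x+w)$. This function is even. Write $w$ as a linear image of a standard Gaussian vector. Marginals of log-concave functions are log-concave [18], so $\bar h$ is log-concave. Hence $\bar h(x)\le\bar h(0)\le1$. By Tonelli's theorem and the finiteness assumption,
$$\mathbf EF(x+w)-\mathbf EF(w)=\int\big(\bar h(0)-\bar h(x)\big)\,d\mu=\int\!\!\int_0^1(1-\tilde h)\,du\,d\mu,$$
where $\tilde h=\bar h/\bar h(0)$ if $u<\bar h(0)$ and $\tilde h=1$ otherwise. In both cases $\tilde h\in\mathcal H$.

4) Partition $\Omega$ into sets $\Omega_j$ of finite measure, discarding null ones. Independently for each $j$, draw a Poisson number of points with mean $\mu(\Omega_j)$, i.i.d. according to the normalized restriction of $\mu$ to $\Omega_j$. Let $H(x;i)$ be the product of $h(x;i,\omega)$ over all points drawn. A countable product of members of $\mathcal H$ lies in $\mathcal H$, and
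$$\mathbf EH=\prod_j\exp\Big(-\int_{\Omega_j}(1-h)\,d\mu\Big)=e^{-F}.$$
Thus $1-e^{-F}=\mathbf E[1-H]\in\mathcal C$. Apply this to $sF$, with $s$ as an additional parameter, and use (6) and part 2). ∎

Let $w\sim\mathcal N(0,W)$, and let $\theta^+$ be an independent successor of the attack level $\theta$. Starting from $V_T=C_T=0$, define
$$\begin{aligned}
C_k(\theta)&=\gamma\,\mathbf EV_{k+1}(w,\theta^+),\\
\Delta_k(e,\theta)&=\gamma\,\mathbf EV_{k+1}(Ae+w,\theta^+)-C_k(\theta),\\
V_k(e,\theta)&=\|L_ke\|_{\Lambda_k}^2+C_k(\theta)+\phi_\theta\big(\Delta_k(e,\theta)\big).
\end{aligned}\tag{12}$$
For $\phi=\psi$ this is the scheduler's dynamic program under $f^{\rm lin}$, and $\Delta_k$ is the value of delivering the current packet.

Now fix an arbitrary control law. Let $i$ be a value of $\mathcal I_k^c$ with current attack level $\theta$. Let $i^+$ be its extension by a lost packet and the next level $\theta^+$. We scale the corrections by $t\in\mathbb R$ and define, from $U_T=0$,
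$$\begin{aligned}
D_k(e,t;i)&=\gamma\,\mathbf EU_{k+1}(Ae+w,t;i^+)-C_k(\theta),\\
U_k(e,t;i)&=\|L_ke-t\,v_k(i)\|_{\Lambda_k}^2+C_k(\theta)+\phi_\theta\big(D_k(e,t;i)\big).
\end{aligned}\tag{13}$$
The value $+\infty$ is allowed in (13).

**Lemma 3.** Let (7) hold. The recursions (12) and (13) are well defined, and they coincide at $t=0$. As functions of $(e,t)\in\mathbb R^{n+1}$, both $D_k$ and $U_k-C_k$ belong to $\mathcal C$. For every centered Gaussian vector $\tilde w$ and every $i$,
$$\mathbf EU_k(\tilde w,1;i)\ge\mathbf EV_k(\tilde w,\theta).\tag{14}$$

**Proof.** We use backward induction, together with a bound $0\le V_k(e,\theta)\le c_k(1+\|e\|^2)$ that is uniform in $\theta$. Everything holds at $k=T$.

Assume the claims at $k+1$. Then $C_k$ is finite, and
$$D_k(e,t;i)=\gamma\,\mathbf E\big[U_{k+1}(Ae+w,t;i^+)-U_{k+1}(w,0;i^+)\big].$$
Apply Lemma 2.3 to $U_{k+1}-C_{k+1}$ with the Gaussian vector $(w,0)$. Substitute $(e,t)\mapsto(Ae,t)$. Write $\theta^+$ as a Borel function of $\theta$ and a uniform variable, and integrate over that variable. This gives $D_k\in\mathcal C$.

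In particular $D_k\ge0$ and $\Delta_k=D_k(\cdot,0)\ge0$, so $U_k$ and $V_k$ are defined and agree at $t=0$. Parts 1), 2) and 4) of Lemma 2 give $U_k-C_k\in\mathcal C$. The quadratic bound follows from $\phi_\theta(y)\le y$.

Finally, apply Lemma 2.3 to $U_k-C_k$ with the vector $(\tilde w,0)$. Evaluating the resulting nonnegative function at $(e,t)=(0,1)$ gives (14). ∎

### B. Optimal power scheduling

Let $\pi^\kappa$ be the scheduler
$$p_k=a_k\,s^*\Big(\frac{\kappa\,\Delta_k(e_k,\theta_k)}{\lambda a_k}\Big).\tag{15}$$

**Proposition 1.** Let (7) hold. For every admissible pair $(f,\pi)$,
$$J_c(f^{\rm lin},\pi^\kappa)+\frac\lambda\kappa J_p(f^{\rm lin},\pi^\kappa)\ \le\ J_0+\mathbf EV_0(e_0,\theta_0)\ \le\ \Psi(f,\pi).\tag{16}$$

**Proof.** Let $\mathcal F_k$ be generated by $x_{0:k}$, $\theta_{0:k}$, $\xi_{0:k-1}$ and $\delta_{0:k-1}$.

For the right inequality we may assume $\Psi(f,\pi)<\infty$. Put $Y_k=U_k(e_k,1;\mathcal I_k^c)$ and $D=D_k(e_k,1;\mathcal I_k^c)$. Condition on $\mathcal F_k$, $\xi_k$ and $\delta_k$.

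- If $\delta_k=0$, the conditional mean of $\gamma Y_{k+1}$ is $C_k(\theta_k)+D$, by (9) and (13).
- If $\delta_k=1$, then $e_{k+1}=w_k$ is independent of the conditioning variables and of $\mathcal I_{k+1}^c$. By (14), the conditional mean of $\gamma Y_{k+1}$ is at least $C_k(\theta_k)$.

Write $s_k=p_k/a_k$. The variable $D$ is $\mathcal F_k$-measurable, and $\xi_k$ is independent of $\mathcal F_k$. Therefore (5) and (7) give
$$\mathbf E[\lambda p_k+\gamma Y_{k+1}\mid\mathcal F_k]\ge C_k+\mathbf E\big[\lambda\theta_k\xi_ks_k+q(s_k)D\mid\mathcal F_k\big]\ge C_k+\phi_{\theta_k}(D).$$
The case $D=\infty$ follows by monotone convergence. Hence
$$\mathbf E\big[\|L_ke_k-v_k\|_{\Lambda_k}^2+\lambda p_k+\gamma Y_{k+1}\big]\ge\mathbf EY_k.$$
All terms are nonnegative and $Y_T=0$. Backward substitution and Lemma 1 yield $\Psi\ge J_0+\mathbf EY_0$. Since $e_0$ is centered Gaussian and independent of $\mathcal I_0^c$, (14) gives $\mathbf EY_0\ge\mathbf EV_0(e_0,\theta_0)$.

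For the left inequality, note that (15) minimizes $(\lambda/\kappa)p+q(p/a_k)\Delta_k$. Under $(f^{\rm lin},\pi^\kappa)$, the upper bound in (7) then gives
$$\begin{aligned}
&\mathbf E\Big[\|L_ke_k\|_{\Lambda_k}^2+\frac\lambda\kappa p_k+\gamma V_{k+1}(e_{k+1},\theta_{k+1})\,\Big|\,\mathcal F_k\Big]\\
&\qquad=\|L_ke_k\|_{\Lambda_k}^2+C_k+\frac{\lambda\theta_k}\kappa\,\psi\Big(\frac{\kappa\Delta_k}{\lambda\theta_k}\Big)\le V_k(e_k,\theta_k).
\end{aligned}\tag{17}$$
Multiply by $\gamma^k$, sum over $k$, and apply Lemma 1. ∎

**Theorem 1.** Let the channel be completely monotone. Let $\pi^*$ be the scheduler (15) with $\phi=\psi$ and $\kappa=1$. Then:

1. The pair $(f^{\rm lin},\pi^*)$ solves Problem 1, and the optimal cost is $J_0+\mathbf EV_0(e_0,\theta_0)$.
2. For fixed $(\theta_k,\xi_k)$, the optimal power is even in $e_k$ and nondecreasing along every ray from the origin. In particular, the set of errors at which the sensor is idle is star-shaped.
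3. Under this pair, $\hat x_k=\mathbf E[x_k\mid\mathcal I_k^c]$.

**Proof.** The first claim is (16) with $\kappa=1$. The second follows from $\Delta_k\in\mathcal C$ and the monotonicity of $s^*$.

For the third, consider the event that the last delivery before time $k$ was of $x_{j-1}$, with $j=0$ if there was none. Reverse the signs of $e_j,w_j,\dots,w_{k-1}$. This preserves the law of the primitive variables. Because the scheduler is even, it also preserves the event and $\mathcal I_k^c$. It reverses $e_k$, so $\mathbf E[e_k\mid\mathcal I_k^c]=0$. ∎

**Remark 1.** The proof of Proposition 1 uses that the controller does not observe $\xi_k$. Otherwise later corrections, and hence $D$, could depend on $\xi_k$. Randomness seen at both ends must be included in $\theta_k$.

### C. Necessity of complete monotonicity

The converse requires that packets of very small value are rarely delivered.

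**Assumption 2.** For some $\beta>1/2$, $1-r(y)=O(y^\beta)$ as $y\downarrow0$.

This holds with $\beta=1$ whenever $1-q(s)\le c\sqrt s$ and $\mathbf E\xi^{-1}<\infty$. Indeed, comparison with $s=0$ gives $s^*\le y(1-q(s^*))\le cy\sqrt{s^*}$, and so $1-r_0(y)\le c^2y$. The threshold and QAM curves both satisfy this bound on $q$.

**Theorem 2.** Let the channel satisfy Assumption 2 and not be completely monotone. For every $\lambda>0$ and $\gamma\in(0,1]$, there is an instance of Problem 1, with a single-input plant and a finite-state attack level, in which
$$\inf_{f,\pi}\Psi(f,\pi)<\inf_\pi\Psi(f^{\rm lin},\pi).$$

Fix such a channel for the rest of this section. Since $r\not\equiv1$, we have $r_\infty:=\lim_{y\to\infty}r(y)<1$. For $\ell>0$ and $N\ge1$, let
$$g_{\ell,N}(y)=\psi^{\circ N}(\ell y)/\ell.$$
This is the optimal cost of facing a penalty $y$ that can be averted by any of $N$ transmission attempts at power price $1/\ell$. The first lemma turns optimality of $f^{\rm lin}$ into a Gaussian inequality.

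**Lemma 4.** Suppose that the conclusion of Theorem 2 fails for some $\lambda$ and $\gamma$. Let $g=g_{\ell,N}$, let $Z\in\mathbb R^m$ be centered Gaussian, and let $b_1,\dots,b_m>0$ and $d\in\mathbb R^m$. Then
$$\mathbf E\,\psi\Big(\sum_{j=1}^mb_j\,g\big((Z_j-d_j)^2\big)\Big)\ \ge\ \mathbf E\,\psi\Big(\sum_{j=1}^mb_j\,g(Z_j^2)\Big).\tag{18}$$

**Proof.** *The plant.* Take $n=T+1$, $W=0$ and $\bar x_0=0$. Let $A$ be the shift defined by $(Ax)^{(j)}=x^{(j+1)}$ for $j<n$ and $(Ax)^{(n)}=0$. Let $B$ be the first unit vector, $Q=Q_T=BB^\top$ and $R=1$. By induction, $P_k$ is diagonal with first entry $1$. Hence $\Lambda_k=1+\gamma$ and $L_kx=\frac\gamma{1+\gamma}x^{(2)}$.

Until the first delivery $e_k=A^kx_0$, and afterwards $e_k=0$. The variables
$$\zeta_k=\sqrt{\gamma^k(1+\gamma)}\;L_kA^kx_0,\qquad 0\le k<T,$$
are nonzero multiples of distinct coordinates of $x_0$. By the choice of $X_0$, they can have any centered Gaussian joint law.

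For $c\in\mathbb R^T$, let the controller use $v_k=c_k/\sqrt{\gamma^k(1+\gamma)}$ until it first receives a packet, and $v_k=0$ from then on. Put $\vartheta_k=\gamma^k\lambda\theta_k$. By Lemma 1 and dynamic programming, the best scheduler for this controller attains $J_0+\mathbf EG_0$, where $G_T=0$ and
$$G_k=(\zeta_k-c_k)^2+\vartheta_k\,\psi\big(\mathbf E[G_{k+1}\mid x_0,\theta_{0:k}]/\vartheta_k\big).\tag{19}$$
The choice $c=0$ is $f^{\rm lin}$. By hypothesis, it minimizes $\mathbf EG_0$.

*The attack.* Fix an integer $K>N$ and $\eta,\epsilon\in(0,1)$. Put
$$T=mK+1,\qquad \varpi_j=\frac{\eta^j}{\eta+\dots+\eta^m},\qquad M_j=\frac{b_j}{\varpi_j}.$$
Let $\zeta_{jK}=\sqrt{M_j}\,Z_j$ and $c_{jK}=\sqrt{M_j}\,d_j$ for $1\le j\le m$. All other $\zeta_k$ and $c_k$ are zero.

Take $\vartheta_0=1$. At time $1$ the attacker selects scenario $j$ with probability $\varpi_j$, and then follows the profile
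$$\vartheta_k=\begin{cases}1/\epsilon,&1\le k<jK-N,\\ M_j/\ell,&jK-N\le k<jK,\\ \epsilon,&jK\le k\le T.\end{cases}$$
Perturb these values by factors in $[1,1+\epsilon]$ so that all the resulting attack levels, including $\theta_0$, are distinct. Make the final levels absorbing. Then $\theta$ is a finite-state time-homogeneous Markov chain, and $\theta_1$ reveals $j$.

*The limits.* The 1-Lipschitz maps $y\mapsto\vartheta\psi(y/\vartheta)$ tend to $y$ as $\vartheta\to\infty$, by Assumption 2. They tend to $r_\infty y$ as $\vartheta\to0$. Write $y_j=(Z_j-d_j)^2$. As $\epsilon\to0$, the value of $G_1$ in scenario $j$ therefore tends to
$$\sum_{l<j}M_ly_l+M_j\,g\Big(y_j+\sum_{l>j}r_\infty^{(l-j)K}\frac{M_l}{M_j}\,y_l\Big).$$
Next let $K\to\infty$, which removes the inner sum. Average over $j$ and let $\eta\to0$. Since $\varpi_jM_l=b_l\eta^{j-l}$, the average tends to $\sum_jb_jg(y_j)$. Thus $G_0\to\psi\big(\sum_jb_jg(y_j)\big)$.

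In each of the three limits, $G_0$ is bounded by a fixed multiple of $\sum_jy_j$, so the expectations converge. The same holds for $d=0$, and (18) follows. ∎

The next lemma shows that repeated attempts produce a cost that saturates quickly.

**Lemma 5.** Some sequence of functions $g_{\ell,N}$ converges pointwise to a continuous nondecreasing function $g$ such that $g(0)=0$, $0<g(\infty)\le1$, and $\bar g(x):=g(\infty)-g(x^2)$ is integrable on $\mathbb R$.

**Proof.** Let $\omega(y)=1-\psi(y)/y$. This function is continuous, nondecreasing, smaller than $1$ and not identically zero. After decreasing $\beta$ slightly, we have $\omega(y)=o(y^\beta)$ at zero, still with $\beta>1/2$. Let $y_*=\inf\{y>0:\omega(y)>0\}$. The function $\omega(y)/y^\beta$ is positive and continuous on $(y_*,\infty)$, and it tends to zero as $y\downarrow y_*$.

Fix an integer $j\ge2$. Let $\ell$ minimize $\omega(y)/y^\beta$ on $[y_*+\eta,\ j(y_*+1)]$. As $\eta\downarrow0$, we have $\ell\to y_*$. For small $\eta$, therefore,
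$$\epsilon:=\omega(\ell)\in(0,1/j],\qquad \omega(\ell y)\ge\epsilon y^\beta\quad(1\le y\le j).$$
The map $\tau(y)=\psi(\ell y)/\ell=y(1-\omega(\ell y))$ is nondecreasing and satisfies $\tau(y)\le y$. Using $(1-\omega)^{-\beta}\ge1+\beta\omega$, we obtain
$$\tau(y)\ge(1-\epsilon)y\quad(0\le y\le1),\qquad \tau(y)^{-\beta}\ge y^{-\beta}+\beta\epsilon\quad(1\le y\le j).$$

For $y\in[1,j]$, let $N_y=\lceil y^{-\beta}/(\beta\epsilon)\rceil$. The second inequality implies $\tau^{\circ N_y}(j)\le y$. Put $g_j=\tau^{\circ N_1}=g_{\ell,N_1}$. Then $g_j(j)\le1$, and the first inequality gives
$$g_j(y)\ge g_j\big(\tau^{\circ N_y}(j)\big)=\tau^{\circ N_y}\big(g_j(j)\big)\ge(1-\epsilon)^{N_y}g_j(j)\ge g_j(j)-\frac{y^{-\beta}}\beta-\epsilon.$$
It also gives $g_j(1)\ge(1-\epsilon)^{N_1}$, and this bound tends to $e^{-1/\beta}$ as $j\to\infty$.

The $g_j$ are nondecreasing and 1-Lipschitz, and they vanish at zero. A subsequence converges locally uniformly to some $g$. The limit satisfies $e^{-1/\beta}\le g(\infty)\le1$ and $g(\infty)-g(y)\le y^{-\beta}/\beta$ for $y\ge1$. Since $2\beta>1$, $\bar g$ is integrable. ∎

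**Proof of Theorem 2.** Suppose that the conclusion fails. By dominated convergence, (18) holds for the function $g$ of Lemma 5.

Fix $b>0$ and $y>mb$. Apply (18) with $m$ coordinates of weight $b$ and one further independent, unshifted coordinate of weight $y/g(\infty)-mb$. Letting the variance of that coordinate tend to infinity gives
$$\mathbf E\,\chi\Big(y-b\sum_{j=1}^m\bar g(Z_j-d_j)\Big)\ \ge\ \mathbf E\,\chi\Big(y-b\sum_{j=1}^m\bar g(Z_j)\Big)\tag{20}$$
for $\chi=\psi$. By averaging over $y$, (20) also holds for the smooth function $\chi(y)=\mathbf E\psi(y+\epsilon\upsilon)$, where $\upsilon$ has a smooth density with compact support in $(0,1)$.

We show that this $\chi$ satisfies $(-1)^m\chi^{(m)}\le0$ on $(0,\infty)$ for every $m\ge2$. Then $\chi$ is a Bernstein function. Letting $\epsilon\to0$ shows that $\psi$ is one too, contrary to the hypothesis on the channel.

Assume instead that $(-1)^m\chi^{(m)}(y)>0$ for some $y>0$. Choose $b<y/m$ so small that the same strict inequality holds on $[y-mb,y]$. For $t\in[0,1]^m$ and $I\subseteq[m]:=\{1,\dots,m\}$, define
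$$\Gamma_I(t)=(-b)^{|I|}\int_{\prod_{j\in I}[0,t_j]}\chi^{(|I|)}\Big(y-b\sum_{j\in I}u_j\Big)\,du,\qquad \Gamma_\emptyset=\chi(y).$$
The fundamental theorem of calculus, applied in each variable, gives $\chi(y-b\sum_jt_j)=\sum_I\Gamma_I(t)$. For some constants $c_1,c_2>0$,
$$|\Gamma_I(t)|\le c_1\prod_{j\in I}t_j,\qquad \Gamma_{[m]}(t)\ge c_2\prod_{j=1}^mt_j.$$

We now choose $Z$ so that the effect of a shift is dominated by the term $I=[m]$. For $\sigma>1$, let $Z_1,\dots,Z_{m-1}$ be independent with standard deviations $\sigma_j=\sigma^{2^j}$, and let $Z_m=Z_1+\dots+Z_{m-1}$. Shift only the last coordinate, by $d\in\mathbb R$. Put $\Pi=\prod_{j<m}\sigma_j$ and
$$F_I(d)=\mathbf E\,\Gamma_I\big(\bar g(Z_1),\dots,\bar g(Z_{m-1}),\bar g(Z_m-d)\big).$$

*Case 1: $m\notin I$.* Then $F_I$ does not depend on $d$.

*Case 2: $I=[m]$.* Since $\bar g$ is integrable, dominated convergence gives, as $\sigma\to\infty$,
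$$(2\pi)^{\frac{m-1}2}\,\Pi\,F_{[m]}(d)\to\Upsilon(d):=\int_{\mathbb R^{m-1}}\Gamma_{[m]}\Big(\bar g(z_1),\dots,\bar g(z_{m-1}),\bar g\big(\textstyle\sum_jz_j-d\big)\Big)\,dz.$$
We have $\Upsilon(0)>0$, because $\bar g$ is continuous and $\bar g(0)>0$. Also $\Upsilon(d)\to0$ as $d\to\infty$. Fix $d$ with $\Upsilon(d)<\Upsilon(0)$.

*Case 3: $m\in I\ne[m]$.* Let $I'=I\setminus\{m\}$ and $\varsigma^2=\sum_{j\notin I}\sigma_j^2$. Writing $\varphi_s$ for the $\mathcal N(0,s^2)$ density,
$$F_I(d)=\int\Gamma_I\big((\bar g(z_j))_{j\in I}\big)\,\varphi_\varsigma\Big(z_m+d-\sum_{j\in I'}z_j\Big)\prod_{j\in I'}\varphi_{\sigma_j}(z_j)\prod_{j\in I}dz_j.$$
Since $|\varphi_\varsigma''|\le\varsigma^{-3}$, we get $|F_I''|\le c_3\,\varsigma^{-3}\prod_{j\in I'}\sigma_j^{-1}$, with $c_3$ independent of $\sigma$. The function $F_I$ is even, so $F_I'(0)=0$. If $l$ is the largest index outside $I$, then
$$\prod_{j\notin I}\sigma_j\le\sigma^{2^{l+1}}=\sigma_l^2\le\varsigma^2.$$
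Therefore
$$\Pi\,|F_I(d)-F_I(0)|\le c_3d^2\varsigma^{-3}\prod_{j\notin I}\sigma_j\le c_3d^2/\varsigma\to0.$$

The three cases give $\sum_IF_I(d)<\sum_IF_I(0)$ for large $\sigma$. This contradicts (20). ∎

**Remark 2.** The degeneracy of the plant is not essential. The two costs compared in Lemma 4 are values of finite dynamic programs built from quadratic forms, Gaussian averages and 1-Lipschitz maps. They are continuous in the system matrices, so the strict inequality survives small perturbations. One may thus take $W\succ0$, $X_0\succ0$ and $(A,B)$ controllable.

## IV. Infinite-horizon case

Let $P\succeq0$ be the fixed point of the Riccati recursion, and let $L$ and $\Lambda$ be the associated matrices.

**Assumption 3.** The attack level is bounded by $\theta_{\max}$, $\mathbf E\xi<\infty$, and $\gamma\,q(s_0)\rho(A)^2<1$ for some $s_0\ge0$.

Let $V^{(T)}$ and $\Delta^{(T)}$ denote $V_0$ and $\Delta_0$ in (12) for horizon $T$ and terminal weight $Q_T=P$.

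**Proposition 2.** Let (7) and Assumption 3 hold. Then $V^{(T)}$ and $\Delta^{(T)}$ converge pointwise to a finite solution $(V,\Delta)$ of the stationary form of (12). Let $\pi^\kappa$ be the scheduler (15) with $\Delta$ in place of $\Delta_k$. Put $\hat J_0=\mathbf E\|x_0\|_P^2+\frac\gamma{1-\gamma}\operatorname{tr}(PW)$. For every admissible pair $(f,\pi)$,
$$\hat J_c(f^{\rm lin},\pi^\kappa)+\frac\lambda\kappa\hat J_p(f^{\rm lin},\pi^\kappa)\ \le\ \hat J_0+\mathbf EV(e_0,\theta_0)\ \le\ \hat\Psi(f,\pi).\tag{21}$$

**Proof.** For $c\le c'$, let $\Phi_\theta(c,c')=c+\phi_\theta(c'-c)$. By time homogeneity,
$$V^{(T+1)}(e,\theta)=\|Le\|_\Lambda^2+\Phi_\theta\big(\gamma\mathbf EV^{(T)}(w,\theta^+),\ \gamma\mathbf EV^{(T)}(Ae+w,\theta^+)\big).$$
The two arguments are correctly ordered by Lemma 3. Since $0\le\phi'\le1$, the map $\Phi_\theta$ is nondecreasing in each argument. As $V^{(1)}\ge V^{(0)}=0$, the sequence $V^{(T)}$ is nondecreasing.

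As in [1], we bound it by using a constant dropout probability. Put $q_0=q(s_0)$ and $\bar c=\lambda\theta_{\max}s_0\mathbf E\xi$. By (5) and (7),
$$\Phi_\theta(c,c')\le\bar c+(1-q_0)c+q_0c'.$$
Assumption 3 provides $\Theta\succeq0$ with $\Theta=L^\top\Lambda L+\gamma q_0A^\top\Theta A$. Induction gives
$$V^{(T)}(e,\theta)\le\|e\|_\Theta^2+\frac{\bar c+\gamma\operatorname{tr}(\Theta W)}{1-\gamma}.$$
Monotone convergence now yields the limits and the stationary equation.

Under $(f^{\rm lin},\pi^\kappa)$, inequality (17) holds with $V$ and $\Delta$. Since $V\ge0$,
$$\mathbf E\sum_{k<T}\gamma^k\Big(\|Le_k\|_\Lambda^2+\frac\lambda\kappa p_k\Big)\le\mathbf EV(e_0,\theta_0).$$
Apply Lemma 1 with $Q_T=P$, drop the nonnegative terminal cost, and let $T\to\infty$. This proves the left inequality in (21).

For the right inequality, assume $\hat\Psi(f,\pi)<\infty$. By detectability, there is a matrix $H$ such that $A-HQ^{1/2}$ is Schur. Write
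$$x_{k+1}=(A-HQ^{1/2})x_k+\big(HQ^{1/2}x_k+Bu_k+w_k\big).$$
The last bracket has a finite discounted sum of second moments, and hence so does $x_k$. Thus $\gamma^T\mathbf E\|x_T\|_P^2\to0$. Apply the right inequality of (16) with $Q_T=P$, and let $T\to\infty$. ∎

**Theorem 3.**

1. Let the channel be completely monotone and let Assumption 3 hold. Then Problem 2 is solved by $f^{\rm lin}$ and the stationary scheduler
$$p_k=a_k\,s^*\Big(\frac{\Delta(e_k,\theta_k)}{\lambda a_k}\Big),$$
computed with $\phi=\psi$. Claims 2) and 3) of Theorem 1 remain true.
2. Let the channel satisfy Assumption 2 and not be completely monotone. Then $f^{\rm lin}$ is strictly suboptimal in some instance of Problem 2.

**Proof.** Optimality is (21) with $\kappa=1$. Evenness and monotonicity along rays pass from $\Delta^{(T)}$ to $\Delta$, and the sign-reversal argument is unchanged.

For the second claim, the plant of Lemma 4 has $LA^k=0$ for $k\ge T$. Hence (19) also gives the infinite-horizon costs of the controllers considered there, up to a common constant. The proof of Theorem 2 then applies. ∎

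## V. Examples

### A. Completely monotone channels

Under Nakagami-$m$ fading, received energy has a gamma law with shape $m$. Rayleigh fading is the case $m=1$. Taking $\xi$ to have such a law describes an interference-limited link, in which thermal noise is neglected.

**Theorem 4.**

1. Let $\xi=\xi'\varepsilon$, where $\varepsilon$ is exponential and $\xi'>0$ is any independent random variable. Then the channel is completely monotone for every dropout curve $q$.
2. With the threshold curve, the channel is completely monotone only if $\xi$ has a law of this form. For gamma $\xi$, it is completely monotone exactly when $m\le1$.
3. With the QAM curve (3) and any cap $\bar s$, the channel is completely monotone if $\xi$ is gamma with $m\le2$. It is not completely monotone if $\mathbf E\xi^{-2}<\infty$. This covers $m>2$ and every $\xi$ bounded away from zero.

**Proof.** Multiplying $\xi$ by an independent positive factor replaces $r$ by a mixture of its dilations, which preserves complete monotonicity. We may take $\varepsilon$ to have mean one.

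We also use the following observation: if $F\ge0$ is bounded and nonincreasing, then $y\mapsto\mathbf EF(y/\varepsilon)$ is completely monotone. Indeed, outside a countable set, $F$ is a nonnegative constant plus a positive mixture of the functions $\mathbf 1\{\cdot<z\}$, and $\Pr(y/\varepsilon<z)=e^{-y/z}$.

1) Apply the observation to $F=r_0$.

2) Here $r(y)=\Pr(\xi\ge y)$. If this is a Laplace transform, then $\xi$ is a mixture of exponentials. A gamma variable of shape $m<m'$ is distributed as the product of a gamma variable of shape $m'$ and an independent beta variable. With $m'=1$, this covers $m\le1$. For $m>1$ the density $-r'$ is not monotone.

3) Changing $\alpha$ only dilates $r$, so take $\alpha=2$. With $z=\sqrt s$, the single-packet objective below the cap is $z^2+y\operatorname{erfc}(z)$. It is strictly convex in $z\ge0$, and its stationary point solves $y=\sqrt\pi\,ze^{z^2}$. Equivalently, $2z^2=\mathcal W(2y^2/\pi)$, where $\mathcal W$ is the Lambert function.

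Differentiation gives $r_0(y)=1-\int_0^y\varrho$, where
$$\varrho(y)=\frac2\pi\,\frac{e^{-2z^2}}{1+2z^2}=\frac2\pi\,\mathcal W'(2y^2/\pi)\tag{22}$$
while $z^2<\bar s$, and $\varrho(y)=0$ afterwards. The function $\varrho$ is nonincreasing, and $0\le\varrho(0)-\varrho(y)\le c\min\{1,y^2\}$ for some constant $c$. By Fubini's theorem, $r(y)=1-\int_0^y\bar\varrho$, with
$$\bar\varrho(y)=\mathbf E\big[\xi^{-1}\varrho(y/\xi)\big].$$

If $\xi$ has density $\xi e^{-\xi}$, then $\bar\varrho(y)=\mathbf E\varrho(y/\varepsilon)$. By the observation, $\bar\varrho$ is completely monotone, and hence so is $r$. The beta factorization with $m'=2$ extends this to $m\le2$.

If $\mathbf E\xi^{-2}<\infty$, then $0<\bar\varrho(0)<\infty$. Dominated convergence, with dominating function $c\,\xi^{-2}$, shows that $\bar\varrho$ has right derivative zero at the origin. If $r$ were completely monotone, $\bar\varrho$ would be convex and nonincreasing, and therefore a positive constant. This contradicts $r\ge0$. ∎

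In part 1), the factor $\xi'$ can include an arbitrary i.i.d. emitted attack energy, shadowing, and the inverse gain of the sensor's own link. The negative cases of part 3), and the gamma laws with $m>1$ in part 2), satisfy Assumption 2. Theorem 2 therefore applies to them.

**Remark 3.** With the threshold curve and unit exponential $\xi$, the optimal scheduler stays idle with conditional probability $\exp\big(-\Delta_k(e_k,\theta_k)/(\lambda\theta_k)\big)$. This has the form of the stochastic trigger of [13], with the value of the packet in place of a chosen quadratic form. In [13] the exponential form is imposed to keep the filter Gaussian. Here it results from global optimization.

### B. The gap for the QAM curve

Without fading, or with a noise floor, the QAM channel fails the criterion. The next theorem bounds what any nonlinear design can gain, uniformly over plants, horizons and attacks.

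**Theorem 5.** Let $q$ be the QAM curve (3), and let $\xi$ have any law. Put $\kappa=2\pi/5$ if $\bar s=\infty$, and $\kappa=2$ otherwise. In every instance of Problem 1 there is a scheduler $\pi^\kappa$ of the form (15) such that
$$J_c(f^{\rm lin},\pi^\kappa)+\frac\lambda\kappa J_p(f^{\rm lin},\pi^\kappa)\le\inf_{f,\pi}\Psi(f,\pi).$$
Under Assumption 3, the same holds for Problem 2.

Thus the linear design, given an extra link gain $\kappa$, performs at least as well as every design on the original link. Note that $10\log_{10}(2\pi/5)<1$.

**Proof.** By Propositions 1 and 2, it suffices to verify (7). Again take $\alpha=2$.

*Step 1: a mixture representation.* Let $\bar s=\infty$. The derivative of the Lambert function is a Stieltjes function [19]: for a positive measure $\mu$ on $[1/e,\infty)$,
$$\mathcal W'(x)=\int\frac{\mu(dt)}{x+t}.$$
By (22), the probability density $\varrho$ is therefore a scale mixture of half-Cauchy densities. Absorbing $\xi$ into the scale, we obtain a random variable $Y>0$ such that
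$$r(y)=\mathbf E\,r_C(y/Y),\qquad r_C(x)=\tfrac2\pi\operatorname{arccot}x.$$

*Step 2: an elementary comparison.* The function
$$r_B(x)=\frac23\cdot\frac{1-e^{-x}}x+\frac13e^{-x}$$
is completely monotone, because $(1-e^{-x})/x=\int_0^1e^{-sx}ds$. We claim that
$$r_C(\pi x/3)\le r_B(x)\le r_C(5x/6),\qquad x\ge0.\tag{23}$$
Let $d_c(x)=r_B(x)-r_C(cx)$. This function vanishes at $0$ and at $\infty$. Its derivative has the sign of
$$H_c(x)=3e^x(1+c^2x^2)\,d_c'(x)=\frac{6c}\pi e^x-(1+c^2x^2)\Big(1+2\,\frac{e^x-1-x}{x^2}\Big).$$
The coefficients of $x^j/j!$ in $H_c$ are
$$\frac{6c}\pi-2,\qquad \frac{6c}\pi-\frac13,\qquad \frac{6c}\pi-\frac16-4c^2$$
for $j=0,1,2$, and
$$\frac{6c}\pi-2c^2-\frac2{(j+1)(j+2)}\qquad\text{for } j\ge3.$$

For $c=\pi/3$, the first coefficient is zero, the second is positive, and all others are negative. Hence $d_c$ first increases and then decreases, so $d_c\ge0$.

For $c=5/6$, all coefficients with $j\ge3$ are positive. Thus $H_c'''>0$, and $H_c$ has at most three positive zeros. Direct evaluation gives
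$$H_c(0)<0,\qquad H_c(3/2)>0.05,\qquad H_c(2)<-0.3,\qquad H_c(\infty)=\infty.$$
So $d_c$ has exactly one interior local maximum $x^*$, and $x^*\in(3/2,2)$. On this interval, the convexity of $r_B$ gives
$$d_c''(x)\ge-\frac{4c^3x}{\pi(1+c^2x^2)^2}\ge-0.17.$$
Also $d_c(7/4)=0.37267\ldots-0.38265\ldots<-0.009$. Taylor's formula at $x^*$ yields
$$d_c(x^*)\le d_c(7/4)+0.17/32<0.$$
Hence $d_c\le0$, which completes the proof of (23).

*Step 3: the Bernstein function.* Define $\phi(0)=0$ and $\phi'(y)=\mathbf E\,r_B\big(6y/(5Y)\big)$. Then $\phi$ is a Bernstein function. With $\kappa=2\pi/5$, (23) gives $\phi'(y)\le r(y)\le\phi'(y/\kappa)$. Integration gives (7).

*Step 4: a finite cap.* Let $\eta$ be gamma with shape $2$ and mean $1$, so that $\mathbf E\eta^{-1}=2$. Put $\phi(y)=\mathbf E[\eta\,\psi(y/\eta)]$. Its derivative $\mathbf E\,r(y/\eta)$ is completely monotone, by Theorem 4.3 and mixing over $\xi$. Since $\eta\mapsto\eta\,\psi(y/\eta)$ is concave, Jensen's inequality gives $\phi\le\psi$. Since $\varrho$ is nonincreasing, $r$ is convex, and so
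$$\phi'(y/2)=\mathbf E\,r\big(y/(2\eta)\big)\ge r(y).$$
Integration gives (7) with $\kappa=2$. ∎

## VI. Conclusion

We have studied when the information carried by lost packets can be ignored in the co-design of control and transmission power. Among channels that satisfy the low-power condition, the linear controller is globally optimal for all plants and all Markov attack levels exactly when the single-packet response is completely monotone. On interference-limited links, Rayleigh fading that only the scheduler observes produces this property for every modulation. For uncapped QAM, the cost of ignoring the information is always less than 1 dB of link gain.

Some questions remain open. The counterexamples use time-correlated attacks and plants of high order. They do not decide whether the linear controller is exactly optimal for the unfaded QAM curve under the i.i.d. attacks of [1]; for that case we prove only the bounds of Theorem 5. We also do not know the best constants in Theorem 5, or whether Assumption 2 can be removed from the converse.

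## References

[1] S. Wang, Y. Gao, and S. Hirche, "Optimal transmission power scheduling for networked control system under DoS attack," arXiv:2406.00540, 2024.

[2] Y. Li, D. E. Quevedo, S. Dey, and L. Shi, "SINR-based DoS attack on remote state estimation: A game-theoretic approach," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 3, 2017.

[3] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Optimal power management in wireless control systems," *IEEE Trans. Autom. Control*, vol. 59, no. 6, 2014.

[4] A. Molin and S. Hirche, "On the optimality of certainty equivalence for event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 58, no. 2, 2013.

[5] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[6] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

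[7] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," *IEEE Trans. Autom. Control*, vol. 63, no. 1, 2018; arXiv:1604.08680.

[8] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," *IEEE Trans. Autom. Control*, vol. 65, no. 5, 2020; arXiv:1807.09706.

[9] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[10] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

[11] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Value of information in feedback control: Global optimality," *IEEE Trans. Autom. Control*, vol. 68, no. 6, 2023; arXiv:2103.14012.

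[12] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Feedback control over noisy channels: Characterization of a general equilibrium," *IEEE Trans. Autom. Control*, vol. 67, no. 7, 2022.

[13] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, 2015.

[14] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[15] M. Kanter, "Unimodality and dominance for symmetric random vectors," *Trans. Amer. Math. Soc.*, vol. 229, 1977.

[16] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.

[17] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

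[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[19] G. A. Kalugin, D. J. Jeffrey, R. M. Corless, and P. B. Borwein, "Stieltjes and other integral representations for functions of Lambert W," *Integral Transforms Spec. Funct.*, vol. 23, no. 8, 2012.
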